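# Purely Random CoSaMP: A Fourth-Root Isometry Threshold for Sparse Signal Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic CoSaMP (StoCoSaMP) replaces some or all of CoSaMP's greedy selections by uniformly random ones. Pal and Mengshoel, who introduced it, studied when a strong signal component survives one iteration. We determine the exact constant for that question and then analyze entire runs. For $K$-sparse signals in $\mathbb R^N$, we prove that purely random StoCoSaMP recovers every signal exactly if the restricted isometry constant satisfies $\delta_{4K}\le c(K/N)^{1/4}$. Below this scale its convergence rate is asymptotically that of collecting the true atoms without ever losing one. The exponent $1/4$ is optimal: there are matrices with $\delta_{4K}\le C((K/N)\ln(N/K))^{1/4}$ on which the algorithm needs exponentially many iterations. The recovery theorem also covers noisy measurements and every mixture of greedy and random steps.

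## 1 Introduction

**Sparse Signal Recovery.** We observe $y=\Phi x+e$, where $\Phi$ is an $M\times N$ matrix, $x$ has at most $K$ nonzero entries, and $e$ is noise. The task is to find the columns, or atoms, that $x$ uses. Guarantees are usually stated under the Restricted Isometry Property (RIP).

**Definition 1 (RIP).** The constant $\delta_s$ of $\Phi$ is the least number such that every $s$-sparse $u$ satisfies $(1-\delta_s)\|u\|^2\le\|\Phi u\|^2\le(1+\delta_s)\|u\|^2$.

**Random Support Selection.** CoSaMP [8] merges its current support with the $2K$ atoms most correlated with the residual. It then solves least squares and prunes back to $K$ atoms. StoCoSaMP [10] instead draws the $2K$ atoms at random, with probability $P_R$ in each iteration. The main theorem of [10] asserts that, when the RIP constant is at most $0.03$, a "$0.1$-strong" true component survives one pruning. It gives neither recovery nor a convergence rate.

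The difficulty in going further is that a random step finds only a fraction $2K/N$ of the missing energy. Even a small loss from pruning can cancel this gain.

**Related Work.** CoSaMP converges if $\delta_{4K}<0.5$ [12], and also if $\delta_{4K}<0.5102$ [13]. These analyses rely on greedy selection. The estimate closest to ours that applies to an arbitrary merged set is Lemma 5 of Song, Xia and Liu [12], which builds on Foucart [2]. Writing $\delta=\delta_{4K}$, it bounds the pruned energy by $2\delta^2/(1-\delta^2)$ times the missing energy. Iterating it proves convergence at $P_R=1$ only if $\delta^2=O(K/N)$. That condition forces $M=\Omega(N)$ [3, Theorem 6.8].

Other randomized methods sample measurements [9], restrict a greedy search to random atoms [5, 11], or threshold after gradient steps on random coordinate blocks [1]. Their guarantees do not cover StoCoSaMP. Measuring the progress of support exchanges by an objective value is familiar from, for example, [7]. We use a corrected objective that depends only on the missed true atoms.

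**Contribution.**

- We find the exact one-step retention constant for every $\delta<1$ (Theorem 1). At $\delta=0.03$ it is below $0.037$.
- We prove permanent retention, linear convergence and exact recovery for all $P_R$ (Theorem 2). At $P_R=1$ it suffices that $\delta\le c(K/N)^{1/4}$, which is achievable with $M=O(\sqrt{KN}\ln(N/K))$.
- We show that this condition is optimal up to a factor of order $\ln^{1/4}(N/K)$ (Theorem 3). In particular, no fixed positive RIP constant guarantees polynomial-time recovery by purely random pursuit.

## 2 Random Pursuit for Sparse Signal Recovery

### 2.1 Stochastic CoSaMP (StoCoSaMP)

The algorithm of [10] starts from $a^0=0$ and $S_0=\emptyset$. Iteration $t+1$ has three steps, with ties broken arbitrarily.

1. *Select.* With probability $P_R$, let $R$ be a uniformly random $2K$-subset of $\{1,\dots,N\}$. Otherwise let $R$ index the $2K$ largest entries of $|\Phi^\top(y-\Phi a^t)|$.
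2. *Merge and fit.* Put $T=S_t\cup R$. Let $b$ minimize $\|y-\Phi b\|$ among vectors supported on $T$.
3. *Prune.* Let $a^{t+1}$ keep the $K$ entries of $b$ of largest magnitude, and put $S_{t+1}=\operatorname{supp}(a^{t+1})$.

**Notation.** Assume $N\ge4K$ and $\delta=\delta_{4K}<1$, and put $p=2K/N$. Norms are Euclidean, $u_U$ is $u$ with its entries outside $U$ set to zero, and $\mathbf 1_U$ is an indicator vector. Fix a set $\Lambda\supseteq\operatorname{supp}(x)$ of exactly $K$ *true* atoms. Put

$$E=\Phi^\top\Phi-I,\qquad g=\Phi^\top e,\qquad \nu=\max_{|U|\le4K}\|g_U\|\le\sqrt{1+\delta}\,\|e\|.$$

Every principal submatrix of $E$ of order at most $4K$ has norm at most $\delta$. For $A\subseteq\Lambda$, define

$$h(A)=Ex_A+g,\qquad s(A)=\delta\|x_A\|+\nu .$$

Thus $\|h(A)_U\|\le s(A)$ whenever $|U|\le3K$.

The missed set after $t$ iterations is $A_t=\Lambda\setminus S_t$, and $X_t=\|x_{A_t}\|$. The set of true atoms that lie in $T$ and are pruned in iteration $t$ is $D_t$. We write $\mathbb E_t$ for expectation given the first $t$ iterations.

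The following estimates are standard [2, 12].

**Lemma 1 (Least Squares).** *Let $A=\Lambda\setminus T$ and $w=b-x_T$. Then*

$$\|w\|\le\frac{s(A)}{1-\delta},\qquad \|w-h(A)_T\|\le\frac{\delta s(A)}{1-\delta}.$$

*If $e=0$, then $\|w\|\le\delta\|x_A\|/\sqrt{1-\delta^2}$. For every $e$ and $t$,*

$$\|x-a^t\|\le\frac{X_t+\nu}{1-\delta}.\tag{1}$$

*Proof.* The normal equations read $w+(Ew)_T=h(A)_T$, which gives the first two bounds. If $e=0$, they give $w=(E(x_A-w))_T$, so $\|w\|^2\le\delta^2(\|x_A\|^2+\|w\|^2)$. In iteration $t\ge1$ we have $x-a^t=x_{A_t}-w_{S_t}$ and $A\subseteq A_t$, which gives (1). The case $t=0$ is immediate. ∎

### 2.2 Retention in a Single Iteration

We use the notion of strength from [10], with a strict inequality.

**Definition 2 ($\beta$-Strong Component).** A component $x_i$ is $\beta$-strong with respect to $\Psi\subseteq\Lambda$ if $|x_i|>\beta\|x_\Psi\|$.

**Theorem 1 (Exact Retention Constant).** *Let $e=0$, $A=\Lambda\setminus T$, $m=|A|$, and*

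$$\beta_m(\delta)=\sqrt{\frac{m+2}{m+1}}\;\frac{\delta}{\sqrt{1-\delta^2}}.$$

*Every true component in $T$ that is $\beta_m(\delta)$-strong with respect to $A$ survives pruning. For all $0<\delta<1$ and $1\le m<K$, no smaller constant has this property.*

*Proof.* Suppose $i\in\Lambda\cap T$ is pruned. If $b_i\ne0$, then $K$ atoms are kept. At least $m+1$ of them are false, and each of these has $|w_j|=|b_j|\ge|b_i|$. Hence $\|w\|^2\ge w_i^2+(m+1)b_i^2$, which also holds if $b_i=0$. By Cauchy–Schwarz and Lemma 1,

$$|x_i|\le|w_i|+|b_i|\le\sqrt{1+\tfrac1{m+1}}\,\|w\|\le\beta_m(\delta)\|x_A\|.$$

For sharpness, take $|T|=2K$, $\|x_A\|=1$, and $J\subseteq T\setminus\Lambda$ with $|J|=m+1$. Put $c=\sqrt{(m+2)/(m+1)}$ and $u=c^{-1}(\mathbf 1_J/(m+1)-\mathbf 1_{\{i\}})$. Let $E$ act on the orthonormal pair $(u,x_A)$ by

$$\delta\begin{pmatrix}-\delta&\sqrt{1-\delta^2}\\ \sqrt{1-\delta^2}&\delta\end{pmatrix},$$

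and let it vanish on the orthogonal complement. Then $\Phi=(I+E)^{1/2}$ has $\delta_{4K}=\delta$, and $w=\omega u$ with $\omega=\delta/\sqrt{1-\delta^2}$.

Give all $K-m$ true components in $T$ a common value in $[\omega/c,\,c\omega)$. Then $0\le b_i<\omega/(c(m+1))$. The coefficients on $J$ and on the other true atoms of $T$ are strictly larger, and there are $K$ of them. So $i$ is pruned, although $x_i$ can be arbitrarily close to $c\omega=\beta_m(\delta)$. ∎

The proof uses RIP only on $T\cup\Lambda$. If $m=0$, every nonzero component is kept. Otherwise $\beta_m(0.03)<0.037$, and strength $0.1$ suffices up to $\delta=0.081$. This improves Theorem 1 of [10] when its comparison set $\Psi$ consists of all the other true atoms.

The notation of [10] in fact takes $\Psi$ to be the other true atoms *inside* $T$. Under that reading the statement fails. In the example above, take $K=3$, $m=1$ and $E=\delta(ux_A^\top+x_Au^\top)$, so that the columns have unit norm and $\omega=\delta$. The pruned component then equals the only other true component in $T$, however small $\delta$ is.

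### 2.3 A Potential for the Missed Support

One pruning can lose a fraction of order $\delta^2$ of the missed energy, as the example shows. The following potential shows that only a fraction of order $\delta^4$ can be lost repeatedly. In this subsection $\delta\le1/10$.

**Definition 3 (Potential).** For $A\subseteq\Lambda$, let

$$H(A)=\max_{J\cap\Lambda=\emptyset,\ |J|=|A|}\|h(A)_J\|^2,\qquad V(A)=\|\Phi x_A\|^2+2\langle g,x_A\rangle-2H(A).$$

When $e=0$, RIP and $H(A)\le s(A)^2$ give

$$(1-1.2\delta)\|x_A\|^2\le V(A)\le(1+\delta)\|x_A\|^2.\tag{2}$$

**Lemma 2 (Pruning).** *Let $A=\Lambda\setminus T$, and let $D$ be the set of true atoms pruned from $T$. Then $V(A\cup D)\le V(A)+32\delta^2s(A)^2$.*

*Proof.* Write $h=h(A)$, $s=s(A)$, $\xi=\|x_D\|$ and $f=w-h_T$. Let $J_0$ attain $H(A)$.

If $K$ atoms are kept, then $|A|+|D|$ of them are false. Choose a set $J$ of $|D|$ such atoms outside $J_0$, and put $\eta=\|h_J\|$. The pruning rule gives $\|b_D\|\le\|b_J\|$, so

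$$\|b_D\|\le\eta+\|f_J\|.$$

If fewer than $K$ atoms are kept, then $b_D=0$. The same bound then holds for any set $J$ of $|D|$ false atoms outside $J_0$.

We have $h_D=b_D-x_D-f_D$ and $\|f_D\|+\|f_J\|\le\sqrt2\|f\|$. So the first two terms of $V$ change by

$$\|\Phi x_D\|^2+2\langle x_D,h\rangle\le-(1-\delta)\xi^2+2\xi\eta+2\sqrt2\,\xi\|f\|.$$

For the last term,

$$H(A\cup D)\ge\|(h+Ex_D)_{J_0\cup J}\|^2\ge H(A)+\eta^2-2\delta s\xi .$$

Now use $2\xi\eta-2\eta^2\le\xi^2/2$ and the bound $\|f\|\le\delta s/0.9$ from Lemma 1. This yields

$$V(A\cup D)-V(A)\le-0.4\,\xi^2+7.15\,\delta s\,\xi\le\frac{7.15^2}{1.6}\,\delta^2s^2\le32\delta^2s^2.\qquad∎$$

Define the *effective sampling rate* $q=1-P_R+P_R\,p$.

**Lemma 3 (Merging).** *$\mathbb E_tV(A_t\setminus R)\le(1-q)V(A_t)+q(3\delta X_t^2+12\nu^2)$.*

*Proof.* Write $A=A_t$, $X=X_t$ and $s=s(A)$.

*Random step.* Let $J_0$ attain $H(A)$, fix a bijection $j:A\to J_0$, and put $u_i=h(A)_{j(i)}$. For $U\subseteq A$,

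$$H(U)\ge\sum_{i\in U}\big(2u_i\,h(U)_{j(i)}-u_i^2\big),$$

with equality at $U=A$. Therefore $V(U)\le\sum_{i,l\in U}C_{il}$, again with equality at $U=A$. Here terms involving only one index are placed on the diagonal of $C$, and

$$C_{il}=x_iE_{il}x_l-4u_iE_{j(i),l}\,x_l\qquad(i\ne l).$$

Deleting the diagonal of a square matrix at most doubles its norm. Since $\|u\|\le s$ and $8\nu X\le0.2X^2+80\nu^2$,

$$\Big|\sum_{i\ne l}C_{il}\Big|\le2\delta X^2+8\delta sX\le3\delta X^2+8\nu^2.$$

One index avoids $R$ with probability $1-p$. Two distinct indices both avoid it with probability $1-p-p'$, where $p'\in[0,p]$ does not depend on the pair. The expected potential is therefore at most $(1-p)V(A)+p(3\delta X^2+8\nu^2)$.

*Greedy step.* We use the identification argument of [2, 12]. Let $r=x-a^t$, and choose $Q\supseteq\operatorname{supp}(r)$ with $|Q|=2K$. The selection ranks the entries of $r+f$, where $f=Er+g$. Hence $\|(r+f)_{Q\setminus R}\|\le\|f_{R\setminus Q}\|$. By (1),

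$$\|x_{A\setminus R}\|\le\|r_{Q\setminus R}\|\le\sqrt2(\delta\|r\|+\nu)\le\frac{\sqrt2\,s}{1-\delta}\le1.58\,s .$$

Thus $V(A\setminus R)\le1.1(1.58s)^2+3.16\,\nu s\le6s^2\le3\delta X^2+12\nu^2$.

Averaging the two cases with weights $P_R$ and $1-P_R$ proves the lemma. ∎

### 2.4 Analysis of StoCoSaMP

**General Case: $0\le P_R\le1$.** Let $\tau$ be the first $t$ with $a^t=x$. Let $x_{\min}$ be the smallest nonzero magnitude in $x\neq 0$. Our main result is the following.

**Theorem 2 (Permanent Retention and Exact Recovery).** *Suppose that*

$$\varepsilon:=5\delta+40\,\delta^4/q\le\tfrac12,$$

*and put $\rho=1-(1-\varepsilon)q$. If $e=0$, then (a)–(c) hold.*

*(a) For every $t_0$, we have $\mathbb E_{t_0}\sum_{t>t_0}\|x_{D_t}\|^2\le3\varepsilon X_{t_0}^2$. Hence, with conditional probability at least $1-3\varepsilon/\beta^2$, no component that is $\beta$-strong with respect to $A_{t_0}$ is pruned in any later iteration.*

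*(b) $\mathbb E\|x-a^t\|^2\le2\rho^t\|x\|^2$.*

*(c) Almost surely $a^t=x$ for all $t\ge\tau$. Moreover, $\Pr(\tau>t)\le2\rho^t\|x\|^2/x_{\min}^2$ and $\mathbb E\tau\le5K/q$.*

*(d) For arbitrary $e$, with an absolute constant $C$,*

$$\mathbb E\|x-a^t\|^2\le C(1-q/4)^t\|x\|^2+C(1+\delta^2/q)\,\nu^2 .$$

*Proof.* The hypothesis implies $\delta\le1/10$. Write $V_t=V(A_t)$. Since $s(A_t\setminus R)\le s(A_t)$, Lemmas 2 and 3 give

$$\mathbb E_tV_{t+1}\le(1-q)V_t+q(3\delta X_t^2+12\nu^2)+32\delta^2(\delta X_t+\nu)^2.\tag{3}$$

Let $e=0$. By (2), $0.88X_t^2\le V_t\le1.1X_t^2$. Combining (2) and (3) gives both

$$\mathbb E_tV_{t+1}\le\rho V_t\qquad\text{and}\qquad\mathbb E_tV_{t+1}\le V_t-(1-\varepsilon)qX_t^2 .$$

The first inequality yields $\mathbb EX_t^2\le1.25\rho^t\|x\|^2$, and (1) then gives (b). Summing the second gives

$$q\sum_{t\ge t_0}\mathbb E_{t_0}X_t^2\le\frac{1+\delta}{1-\varepsilon}\,X_{t_0}^2.\tag{4}$$

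For (a), note that $X_{t+1}^2=\|x_{A_t\setminus R}\|^2+\|x_{D_{t+1}}\|^2$. Also $\mathbb E_t\|x_{A_t\setminus R}\|^2\ge P_R(1-p)X_t^2=(1-q)X_t^2$. Summing and using (4),

$$\mathbb E_{t_0}\sum_{t>t_0}\|x_{D_t}\|^2\le q\sum_{t\ge t_0}\mathbb E_{t_0}X_t^2-X_{t_0}^2\le\frac{\delta+\varepsilon}{1-\varepsilon}X_{t_0}^2\le3\varepsilon X_{t_0}^2 .$$

Markov's inequality gives the second assertion of (a).

For (c), inequality (1) shows that $a^t=x$ exactly when $X_t=0$. This state is absorbing because $\mathbb E_tV_{t+1}\le\rho V_t$. A nonzero $X_t$ is at least $x_{\min}$, so Markov's inequality gives the tail bound.

Next let $\sigma_k$ be the energy of $x$ outside its $k-1$ largest entries. If $\sigma_{k+1}<X_t^2\le\sigma_k$, then $A_t$ contains one of the $k$ largest entries. Thus $X_t^2\ge\max(\sigma_k-\sigma_{k+1},\sigma_{k+1})\ge\sigma_k/2$. Apply (4) from the first time that $X_t^2\le\sigma_k$. The expected time spent in $(\sigma_{k+1},\sigma_k]$ is then at most $4.4/q$. Summing over $k\le K$ bounds $\mathbb E\tau$.

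For (d), put $W_t=V_t+20\nu^2$. We have $V_t\ge0.88X_t^2-2.4\nu X_t-2\nu^2$, so $W_t\ge0.8X_t^2$. Using $(\delta X_t+\nu)^2\le\frac32\delta^2X_t^2+3\nu^2$ in (3) gives

$$\mathbb E_tW_{t+1}\le\big(1-q+\tfrac32\varepsilon q\big)W_t+(32q+96\delta^2)\nu^2 .$$

The first factor is at most $1-q/4$. Iterate, and use (1) together with $W_0=O(\|x\|^2+\nu^2)$. ∎

At the value $\delta=0.03$ used in [10], the hypothesis holds whenever $q\ge10^{-4}$. This covers every $P_R$ when $N\le20000K$, and every $N$ when $P_R\le0.9999$. At $P_R=0$, the constants of [12, 13] remain better than ours.

**Special Case: $P_R=1$ (Purely Random Pursuit).** Here $q=p$, and Theorem 2 applies whenever

$$\delta\le\min\Big\{\frac1{20},\ \Big(\frac{K}{80N}\Big)^{1/4}\Big\}.\tag{5}$$

An atom cannot be recovered before it is drawn, so every matrix has $\mathbb E\|x-a^t\|^2\ge(1-p)^t\|x\|^2$. The contraction $1-\rho$ is therefore optimal up to the factor $1-\varepsilon$.

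**Corollary 1 (Recovery Time).** *Let $P_R=1$ and $e=0$. Suppose $K\to\infty$, $K/N\to0$ and $\delta=o((K/N)^{1/4})$. If $x$ has $K$ nonzero entries and $\|x\|_\infty/x_{\min}=K^{o(1)}$, then $\tau=(1+o(1))\frac{N}{2K}\ln K$ in probability.*

*Proof.* Since $\varepsilon\to0$, Theorem 2(c) gives the upper bound. The number of true atoms not yet drawn at time $t$ has mean $K(1-p)^t$. Its variance is at most its mean, because the indicators are pairwise negatively correlated. For fixed $\eta>0$ and $t\le(1-\eta)p^{-1}\ln K$, the mean tends to infinity. Chebyshev's inequality gives the lower bound. ∎

## 3 Worst-Case Results

**Goal.** We show that the exponent in (5) cannot be improved.

**Theorem 3 (Exponential Slowdown).** *There are absolute constants $C$ and $n_0$ with the following property. For every integer $n\ge n_0$ there are $c>0$ and infinitely many $K$ such that, with $N=nK$, some matrix $\Phi$ with unit columns and $M\le N/2$ satisfies*

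$$\delta_{4K}\le C\,(n^{-1}\ln n)^{1/4},$$

*and, for $x=\mathbf 1_\Lambda$, $e=0$ and $P_R=1$,*

$$\Pr\big(|S_t\cap\Lambda|\le K/3\ \text{ for all }t\le e^{cK}\big)\ge1-e^{-cK}.$$

**Method.** We make the retained false atoms cycle through order $n$ patterns. Each pattern nearly cancels the fitted coefficients of one group of true atoms. Symmetric threshold networks updated in parallel have period at most two [4]. To obtain a longer cycle, we let one pool of atoms accumulate and then be discarded, with period three. This pool clocks three others, as in a three-phase shift register.

Auxiliary letters are redefined in this section. Fix a large $n$, so that $p=2/n$, and a multiple $B$ of $3$ with $n/10\le B\le n/8-1$. Put

$$\alpha=(n^{-1}\ln n)^{1/4},\qquad\gamma=\alpha^{3/2}.$$

Thus $\alpha^2=o(\gamma)$, $\gamma=o(\alpha)$ and $1/B=O(\alpha^4)$. Let $K$ be a multiple of $16B\cdot4^B$ that is sufficiently large in terms of $n$. All constants in $O(\cdot)$ are absolute.

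### 3.1 A Cycle of False Atoms

For *positions* $0\le k<2B$ put $k^+=k+1$, and put $(2B)^+=B+1$. On $\{1,\dots,2B\}$, write $l\sim k$ if $l=k^+$ or $k=l^+$. Each position has at most three neighbors.

A *type* is a pair $\omega=(P,\theta)$, with *pool* $P\in\{0,1,2,\star\}$ and $\theta\in\{\pm1\}^{2B}$. For a function $f$ on types, $\int f$ is the sum over pools of its average over $\theta$. For $k\ge1$, let $\chi_k(P,\theta)=\theta_k$ if $P=k\bmod3$, and $0$ otherwise. Set

$$u_0=(4,0,0),\quad u_1=(0,4,0),\quad u_2=(0,0,4),\quad u_\star=(-2,1,-1),$$

$$v(\omega)=\Big(\sqrt2\,u_P,\ \big(2\chi_k(\omega)-2\chi_{k^+}(\omega)\big)_{k=1}^{2B}\Big),\qquad(\kappa f)(\omega)=\Big\langle v(\omega),\int fv\Big\rangle.$$

Let $\mu(\omega)=\mu_P+\chi_1(\omega)$, where $(\mu_0,\mu_1,\mu_2,\mu_\star)=(-32,0,-8,18)$.

Define *patterns* $\pi_k$ as follows. Put $\pi_0=0$. For $k\ge1$, let $\pi_k$ equal $k\bmod3$ on pool $\star$ and $\mathbb 1[\chi_k=1]$ on the other pools. The *score* at position $k$ is $\sigma_k=\mu-\kappa\pi_k$.

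**Lemma 4 (Pattern Succession).** *For all $k$, we have $1\le|\sigma_k|=O(1)$ pointwise, and $\pi_{k^+}=(1+\pi_k)\,\mathbb 1[\sigma_k>0]$.*

*Proof.* The vector $U=\int\pi_ku_P$ and the values $\mu_P-2\langle u_P,U\rangle$ are as follows. Congruences in the table are modulo $3$.

| Position | $U$ | Pool $0$ | Pool $1$ | Pool $2$ | Pool $\star$ |
|---|---|---|---|---|---|
| $k=0$ | $(0,0,0)$ | $-32$ | $0$ | $-8$ | $18$ |
| $k\equiv0,\ k>0$ | $(2,0,0)$ | $-48$ | $0$ | $-8$ | $26$ |
| $k\equiv1$ | $(-2,3,-1)$ | $-16$ | $-24$ | $0$ | $2$ |
| $k\equiv2$ | $(-4,2,0)$ | $0$ | $-16$ | $-8$ | $-2$ |

Since $\int\pi_k\chi_l=\frac12\mathbb 1[k=l]$, the score is the table entry plus

$$\chi_1+2\sum_{l\sim k}(\chi_l-\chi_k),$$

where the sum is absent for $k=0$. This extra term vanishes on pool $\star$. On pool $(k+1)\bmod3$ it has the sign of $\theta_{k^+}$ and magnitude at least $1$. On the other two pools its magnitude is at most $7$. Both claims now follow from the table. ∎

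### 3.2 The Measurement Matrix

Split $\Lambda$ into equal groups $\Lambda_1,\dots,\Lambda_B$. Congruences involving groups are modulo $B$. Define the *age* $a_{k,g}$ to be $k+1$ if $k\le g$. If $k>g$, let it be the element of $\{1,\dots,B\}$ congruent to $k-g$. Then

$$a_{k^+,g}=\begin{cases}1&\text{if }k\ge1\text{ and }g\equiv k,\\ a_{k,g}+1&\text{otherwise.}\end{cases}\tag{6}$$

Put $m_{k,g}=(1-p)^{a_{k,g}}$ and $\bar m_k=B^{-1}\sum_gm_{k,g}$. These lie in $[3/4,1]$, since $p(B+1)\le1/4$. The ages are monotone in the cyclic order starting from $g\equiv k$. Hence the cyclic sum satisfies

$$\sum_g|m_{k,g}-m_{k,g+1}|\le\tfrac12.\tag{7}$$

Define $h=\mu+\kappa1$ and $z=(z_g)_{g=1}^B$, where

$$z_g=\sum_{k=1}^{2B}\frac{16}{\bar m_k}\,\chi_k\,\big(\mathbb 1[g\equiv k]-\mathbb 1[g\equiv k+1]\big).$$

Among the false atoms, $N/4$ are *active* and are divided equally among the types. The other $3N/4-K$ are *fillers*.

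By [3, Theorem 9.2], an $m\times N'$ matrix with entries $\pm m^{-1/2}$ and $\delta_s\le\eta<1$ exists whenever $m\ge C\eta^{-2}s\ln(eN'/s)$. Fix such a matrix $\Psi$ with $N/8$ rows, one column $\psi_j$ for each filler, and $\delta_{4K}(\Psi)=O(\alpha^2)$.

The columns of $\Phi$ lie in $\mathbb R^\Lambda\oplus\mathbb R^{2B+3}\oplus\mathbb R^{N/4}\oplus\mathbb R^{N/8}$:

$$\phi_j=\begin{cases}(\mathbf 1_{\{j\}},\,0,\,0,\,0)&j\text{ true},\\ \big(w(\omega),\ \sqrt{8\gamma/K}\,v(\omega),\ \rho(\omega)\mathbf 1_{\{j\}},\ 0\big)&j\text{ active of type }\omega,\\ \big(\frac\alpha K\mathbf 1_\Lambda,\,0,\,0,\,\rho_0\psi_j\big)&j\text{ a filler}.\end{cases}$$

Here

$$w(\omega)_i=K^{-1}\big[\alpha(1+\gamma h(\omega))+\alpha^{-1}z_g(\omega)\big]\qquad(i\in\Lambda_g).$$

The positive numbers $\rho(\omega)$ and $\rho_0$ normalize the columns, and they tend to $1$ as $K\to\infty$. We have $M\le N/2$ and $y=(\mathbf 1_\Lambda,0,0,0)$.

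**Lemma 5 (Isometry Constant).** *$\delta_{4K}(\Phi)=O(\alpha)$.*

*Proof.* Fix a unit vector $t$. On each pool, $\langle z,t\rangle$ has the form $c_0+\sum_kc_k\theta_k$ with $\sum_{k\ge0} c_k^2=O(1)$. Such sums are subgaussian. So, for an absolute $C_0$, the average of $\exp(\langle z,t\rangle^2/C_0)$ over the active atoms is at most $2$. For any set $J$ of $4K$ active atoms, Jensen's inequality gives

$$\exp\Big(\frac1{4KC_0}\sum_{j\in J}\langle z(\omega_j),t\rangle^2\Big)\le\frac{2(N/4)}{4K}\le n.$$

The same argument applies to $v$. Thus, for every $4K$-sparse unit vector $\xi$, the sums $\sum\xi_jz(\omega_j)$ and $\sum\xi_jv(\omega_j)$ over active atoms have norm $O(\sqrt{K\ln n})$.

Since $h=O(1)$, the first block of $\Phi\xi$ differs from $\xi_\Lambda$ by a vector of norm

$$O\big(\alpha+\alpha^{-1}\sqrt{(\ln n)/B}\big)=O(\alpha).$$

The second block has squared norm $O(\gamma\ln n)=O(\alpha)$. The last two blocks together have squared norm $\|\xi_{\Lambda^c}\|^2+O(\alpha^2)$. Hence $\|\Phi\xi\|^2=1+O(\alpha)$. ∎

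### 3.3 Effect on Recoverability

For a merged set $T$, let $p\,\ell(\omega)$ be the fraction of the atoms of type $\omega$ that lie in $T$. Let $m_g$ be the fraction of $\Lambda_g$ outside $T$. Put $\ell_k=(1-(1-p)^{1+\pi_k})/p$.

**Definition 4 (Typical Set).** The set $T$ is *$(k,\eta)$-typical* if it contains at least $5K/4$ fillers, $|\ell-\ell_k|\le\eta$ on all types, and $|m_g-m_{k,g}|\le\eta$ for all $g$.

**Lemma 6 (Pruning a Typical Set).** *There is $\eta=\eta(n)\in(0,1/100)$ such that the following holds for all large $K$ and every $(k,\eta)$-typical $T$. An active atom of $T$ is kept exactly when its type has $\sigma_k>0$. A true atom of $T$ is pruned exactly when $k\ge1$ and its group satisfies $g\equiv k$.*

*Proof.* *Step 1: least squares without the fillers.* Let $b^0$ be the least squares solution on the non-filler atoms of $T$. Its normal equations show that it is constant on each type and each group. Write these values as $\alpha f(\omega)$ and $r_g$, respectively. The first block of the residual is $0$ on $\Lambda\cap T$ and $r_g$ on $\Lambda_g\setminus T$.

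The sum of a function $\varphi$ over the active atoms of $T$ is $\frac K8\int\ell\varphi$. The normal equations therefore become

$$r_g=1-\frac18\int\ell f\big[\alpha^2(1+\gamma h)+z_g\big],\qquad d:=\frac1B\sum_gm_gr_g,\tag{8}$$

$$\rho^2f=(1+\gamma h)\,d+\frac1{\alpha^2B}\sum_gm_gr_gz_g-\gamma\,\kappa(\ell f).\tag{9}$$

The inner product of $y$ with the residual is $Kd$.

*Step 2: the ideal system.* First take $\ell=\ell_k$, $m_g=m_{k,g}$ and $\rho=1$. On each pool, expand a function as a multilinear polynomial in $\theta$ and add the absolute values of its coefficients. Let $\|\cdot\|_*$ be the maximum of these sums over the pools. This norm is submultiplicative and dominates the supremum norm.

The definitions show that $h$, $\pi_k$ and each $z_g$ have norm $O(1)$, and that $\|\ell_k-1-\pi_k\|_*=O(p)$. We also have $\sum_l|\int\varphi\chi_l|\le3\|\varphi\|_*$. Together with the bound on the number of neighbors and (7), this gives

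$$\|\kappa\varphi\|_*=O(\|\varphi\|_*),\qquad\sum_g\Big|\int\varphi z_g\Big|=O(\|\varphi\|_*),\qquad\Big\|\sum_gm_{k,g}z_g\Big\|_*=O(1).$$

By (8), $r_g=1-\xi-\zeta_g$, where $\xi$ and $\zeta_g$ are linear in $f$, with $|\xi|=O(\alpha^2\|f\|_*)$ and $\sum_g|\zeta_g|=O(\|f\|_*)$. Hence $d=\bar m_k+O(\alpha^2\|f\|_*)$. The middle term of (9) has norm $O(\alpha^2(1+\|f\|_*))$.

The right side of (9) is thus an affine function of $f$. Its linear part has norm $O(\gamma)$, and its constant part is $\bar m_k+O(\gamma)$. For large $n$ the system is nonsingular and $\|f-\bar m_k\|_*=O(\gamma)$. Substituting back,

$$f-d=\gamma\bar m_k\big(h-\kappa(1+\pi_k)\big)+O(\alpha^2)=\gamma\bar m_k\sigma_k+O(\alpha^2).$$

Consequently $d>1/2$ and $f/d=1+\gamma\sigma_k+O(\alpha^2)$. Likewise, for $k\ge1$,

$$r_g=1-\frac{\bar m_k}8\int\pi_kz_g+O(\gamma)=1-\mathbb 1[g\equiv k]+\mathbb 1[g\equiv k+1]+O(\gamma).$$

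For $k=0$ we get $r_g=1+O(\gamma)$.

Call a non-filler atom of $T$ *high* if the lemma claims that it is kept, and *low* otherwise. Since $|\sigma_k|\ge1$, $\alpha^2=o(\gamma)$ and $\gamma=o(\alpha)$, for large $n$ we have

$$\frac{|b^0_j|}{\alpha d}>1+\frac\gamma2\ \text{ if $j$ is high},\qquad\frac{|b^0_j|}{\alpha d}<1-\frac\gamma2\ \text{ if $j$ is low}.\tag{10}$$

Now fix $n$. There are finitely many ideal systems, all nonsingular and independent of $K$. By continuity in $(\ell,m,\rho)$, both (10) and $d>0$ hold for every typical $T$ once $\eta$ is small and $K$ is large.

*Step 3: restoring the fillers.* Let $F$ be the set of fillers in $T$, and put $\lambda=1-\frac\alpha K\sum_{j\in F}b_j$. Each filler equals $\frac\alpha Ky$ plus a vector orthogonal to $y$ and to all non-fillers. The full least squares solution therefore satisfies

$$b_{T\setminus F}=\lambda b^0,\qquad\rho_0^2\,\Psi_F^\top\Psi_F\,b_F=\lambda\alpha d\,\mathbf 1_F .$$

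Here $\lambda\ne0$, because $\lambda=0$ would force $b_F=0$ and hence $\lambda=1$. The RIP of $\Psi$ gives

$$\|b_F/(\lambda\alpha d)-\mathbf 1_F\|^2=O(\alpha^4K).$$

So all but $O(\alpha^4K/\gamma^2)=O(\alpha K)\le K/10$ fillers have magnitude within a factor $1\pm\gamma/4$ of $|\lambda|\alpha d$. Call these fillers regular. By (10), they rank below every high atom and above every low atom.

There are more than $K$ regular fillers, so all low atoms are pruned. Since $\ell_k\le1+\pi_k$ and $\int\pi_{k^+}\le5/2$, Lemma 4 bounds the number of high atoms by

$$\frac K4+\frac K8\int\pi_{k^+}+2\eta K\le\frac{2K}3 .$$

The high atoms and the irregular fillers together number fewer than $K$. So all high atoms are kept. ∎

*Proof of Theorem 3.* Lemma 5 gives the RIP bound. Call each type and each group a *class*. Consider the following two properties of the draws:

- every draw contains at least $5K/4$ fillers;
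- for each class and each $a\le B+1$, any $a$ consecutive draws cover a fraction of the class within $\eta p$ of $1-(1-p)^a$.

Hoeffding's inequality for sampling without replacement [6] gives, for every fixed set $U$,

$$\Pr\big(\big||R\cap U|-p|U|\big|>\eta'K\big)\le2e^{-\eta'^2K}.$$

Apply it to the fillers, whose expected number in a draw is $(3/2-p)K$. Apply it also, conditionally at each draw of a window, to the part of a class not yet covered in that window. The number of classes, their sizes divided by $K$, and $B$ depend only on $n$. A union bound therefore gives $c=c(n)>0$ such that, for large $K$, both properties hold through time $e^{cK}$ with probability at least $1-e^{-cK}$. Assume this event.

Put $k(0)=0$ and $k(t+1)=k(t)^+$. We claim that in iteration $t+1$, with $k=k(t)$, the non-filler atoms of $T$ are exactly:

- the atoms of each type $\omega$ seen in the last $1+\pi_k(\omega)$ draws;
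- the atoms of each group $g$ seen in the last $a_{k,g}$ draws.

This holds for $t=0$. If it holds at $t$, then $T$ is $(k,\eta)$-typical. By Lemma 6, the atoms of a class in $T$ are either all kept or all pruned. The window of that class accordingly grows by one or restarts at one. By Lemma 4 and (6), the new window lengths are $1+\pi_{k^+}$ and $a_{k^+,g}$. This proves the claim by induction.

Every merged set up to time $e^{cK}$ is thus typical. It contains at most $(1/4+\eta)K\le K/3$ true atoms. ∎

## 4 Conclusion

We have determined the exact one-step retention constant of StoCoSaMP and extended retention to entire runs. Purely random selection recovers every sparse signal when $\delta_{4K}\le c(K/N)^{1/4}$, and the exponent is optimal. On the matrices of Theorem 3, CoSaMP succeeds in $O(\ln K)$ iterations while purely random pursuit takes exponential time. Theorem 2 shows that a proportion of greedy steps of order $\delta_{4K}^4$ removes this obstruction.

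A factor of order $\ln^{1/4}(N/K)$ remains between our two thresholds. The hard matrices are also highly structured, and it is open whether purely random pursuit is fast on Gaussian matrices with $O(K\ln(N/K))$ rows.

## References

1. Chen, J., Gu, Q.: Accelerated stochastic block coordinate gradient descent for sparsity constrained nonconvex optimization. In: UAI (2016)
2. Foucart, S.: Sparse recovery algorithms: sufficient conditions in terms of restricted isometry constants. In: Approximation Theory XIII: San Antonio 2010. Springer (2012)
3. Foucart, S., Rauhut, H.: *A Mathematical Introduction to Compressive Sensing*. Birkhäuser (2013)
4. Goles, E., Olivos, J.: Periodic behaviour of generalized threshold functions. *Discrete Mathematics* 30, 187–189 (1980)
5. Hashemi, A., Vikalo, H., de Veciana, G.: Performance-complexity tradeoffs in greedy weak submodular maximization with random sampling. arXiv:1907.09064 (2019)
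6. Hoeffding, W.: Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58, 13–30 (1963)
7. Jain, P., Tewari, A., Dhillon, I.S.: Orthogonal matching pursuit with replacement. In: NIPS (2011)
8. Needell, D., Tropp, J.A.: CoSaMP: Iterative signal recovery from incomplete and inaccurate samples. *Applied and Computational Harmonic Analysis* 26(3), 301–321 (2009)
9. Nguyen, N., Needell, D., Woolf, T.: Linear convergence of stochastic iterative greedy algorithms with sparse constraints. arXiv:1407.0088 (2014)
10. Pal, D.K., Mengshoel, O.J.: Stochastic CoSaMP: Randomizing greedy pursuit for sparse signal recovery. In: ECML PKDD (2016)
11. Peel, T., Emiya, V., Ralaivola, L., Anthoine, S.: Matching pursuit with stochastic selection. In: EUSIPCO, pp. 879–883 (2012)
12. Song, C.B., Xia, S.T., Liu, X.J.: Improved analyses for SP and CoSaMP algorithms in terms of restricted isometry constants. arXiv:1309.6073 (2013)
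13. Zhao, Y.B., Luo, Z.Q.: Improved RIP-based bounds for guaranteed performance of two compressed sensing algorithms. *Science China Mathematics* 66 (2023)
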